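# Databases with Few Frequent Closed Itemsets Are Compressible: Memory Bounds for Stream Mining and a Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $W$ transactions over $n$ items have at most $M$ closed itemsets of relative support at least $\sigma$. We show that they can be encoded losslessly, in time polynomial in $n,W,M$, with $\Phi\cdot\mathrm{polylog}(nM)$ bits per transaction, where $\Phi=\sup_{i\ge1}\sigma^{1/i}\min\{n,M^{1/(i-1)}\}$.

We use this to bound the memory needed to mine a sliding window under arbitrary drift, when every window has at most $M$ reportable closed itemsets. Assume that $\sigma\le1/2$, that $\sigma W\ge32\log n$, and that $\Phi$ exceeds a constant multiple of $\log M$. Then, up to polylogarithmic factors, exact mining takes $W\Phi$ bits and mining with relative tolerance $1/(32\log n)$ takes $\Phi/\sigma$ bits. On explicit parameter ranges we also find the leading constant for exact mining.

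The same code shows that entropy forces the expected number of frequent closed itemsets to grow at least like a power of $1/\sigma$, and gives the optimal exponent in an asymptotic regime of small supports and long windows.

**Keywords:** data streams, closed itemsets, space complexity, compression, entropy

## 1 Introduction

Miners of frequent closed itemsets on streams are usually limited by memory. In their study of IncMine for the MOA system, Quadrana, Bifet and Gavaldà [18] meet this limit twice. They set aside exact miners, which keep the whole window, as too costly. They then find that the tables of their approximate miner grow roughly like $1/\sigma^\alpha$ as the support threshold $\sigma$ decreases. This leaves open whether these costs belong to the algorithms or to the problem.

The reason for mining closed itemsets is the hope that there are few of them. We therefore ask how much information a window can contain if it has at most $M$ frequent closed itemsets. Two things make the question nontrivial. Such a window may have long transactions and exponentially many frequent itemsets. Also, the list of its closed itemsets may be larger than the window itself, so it cannot be stored as a dictionary.

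Our main result is a code that needs no dictionary and spends about
$$\Phi=\sup_{i\ge1}\ \sigma^{1/i}\min\{n,M^{1/(i-1)}\}$$
bits per transaction on every such window. The $i$-th term has a simple meaning. It is roughly the length of a transaction made of independent items, using as many items as $M$ permits, at the density where sets of $i$ items are about to become frequent. No dependence among items or transactions can beat this rate by more than a polylogarithmic factor. We draw three consequences.

First, we obtain upper and lower bounds on the memory of all sliding-window miners. Under the conditions in the abstract they match up to polylogarithmic factors, and exactness costs a factor of about $\sigma W$, the absolute support threshold.

Second, we prove that a power law in $1/\sigma$ is unavoidable. Consider any source with as much entropy as independent items of density $p$. In the asymptotic regime of Theorem 4, its windows have at least $\sigma^{-(1-o(1))\alpha}$ frequent closed itemsets in expectation, where $\alpha=\log n/\log(1/p)$. Independent items attain this exponent.

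Third, we determine up to polylogarithmic factors how many bits are needed to store a collection of $M$ frequent closed itemsets, for all $n$ and all $M\le2^n$.

## 2 Background

We first fix the notation and the streaming model, and then review the closest earlier work.

### 2.1 The Mining Problem

Logarithms are binary, $h$ is the binary entropy function, and $n,M\ge2$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n,M,W$.

A *database* $\mathscr D$ is a sequence $T_1,\dots,T_W$ of subsets of $[n]=\{1,\dots,n\}$. The *support* $supp(X)$ is the number of transactions containing the itemset $X$. If it is positive, the *closure* $cl(X)$ is the intersection of those transactions, and $X$ is *closed* if $cl(X)=X$.

Fix an integer $1\le\tau\le W$ and let $\sigma=\tau/W$. An itemset is *frequent* if its support is at least $\tau$. The frequent closed itemsets (FCIs) form the family
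$$\mathscr C(\mathscr D)=\Big\{\bigcap_{t\in A}T_t\ :\ A\subseteq[W],\ |A|\ge\tau\Big\}.\tag{1}$$
Let $\mathscr W=\mathscr W(n,W,\tau,M)$ be the set of databases with at most $M$ FCIs.

Put $m_1=n$ and $m_i=\min\{n,M^{1/(i-1)}\}$ for $i\ge2$, and define
$$\Phi=\Phi(n,M,\sigma)=\sup_{i\ge1}\sigma^{1/i}m_i .$$
The terms tend to 1. Hence $\Phi\ge\max\{1,\sigma n\}$, and the supremum is attained if $\Phi>1$. The function $\Phi$ is nondecreasing in $M$ and $\sigma$, and multiplying either by $c\ge1$ multiplies $\Phi$ by at most $c$.

In a stream, the *window* consists of the last $W$ transactions. It initially holds $W$ empty ones. Let $0\le\varepsilon\le1/2$. A *report* is a list of pairs $(C,s_C)$. It is *$\varepsilon$-correct* if:

- every listed $C$ is closed in the window, has support at least $(1-\varepsilon)\tau$, and satisfies $|s_C-supp(C)|\le\varepsilon\, supp(C)$;
- every frequent $X$ lies in a listed $C$ with $s_C\ge(1-\varepsilon)supp(X)$.

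A 0-correct report is exactly the list of FCIs with their supports.

A stream is *admissible* if each of its windows has at most $M$ closed itemsets of support at least $(1-\varepsilon)\tau$. Nothing else is assumed, so the drift is arbitrary.

A *miner* updates a state on each arrival and computes its report from that state. It may consult the current time and a random string independent of the stream. On every admissible stream, any given run of at most $W+1$ consecutive reports must be entirely $\varepsilon$-correct with probability at least $2/3$. We write $\mathrm{Mem}_\varepsilon$ for the least number of bits of state that a miner must keep between arrivals. Working space is discussed in Section 3.2.

### 2.2 Earlier Work

MOMENT [4] and CICLAD [15] are exact sliding-window miners. IncMine [3] relaxes the threshold, and PARASOL [23] fixes the number of stored itemsets and lets the error grow. We know of no matching bounds on the memory of sliding-window mining in terms of the number of FCIs.

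Sampling [20] gives approximate supports at $n$ bits per sampled transaction. Liberty, Mitzenmacher, Thaler and Ullman [12] proved that this is essentially optimal for itemset frequency sketches of unrestricted databases. We show that a bound on the number of FCIs replaces $n$ by $\tilde O(\Phi)$.

KRIMP [22] compresses a database with a heuristically chosen table of itemsets. It comes with no worst-case guarantee of our kind. The number of closed itemsets has been estimated in particular random models [11, 24], whereas our lower bound uses only the entropy of the source.

There are $2^{\Theta(M^{3/2})}$ lattices with $M$ elements, by Klotz and Lucht [9] and Kleitman and Winston [7]. Munro, Sandlund and Sinnamon [17] give data structures of nearly that size. These bounds do not take the number of items into account.

Several of our tools are known. The predictor is Littlestone's Winnow [13]. Generating a closed set along an order of the items is familiar from LCM [21]. We choose the order by a derandomized backwards analysis [19], using the fact that the subsets of a free set [2] have distinct closures. The counting follows Kővári, Sós and Turán [10], with a shadow bound of the kind used for candidate itemsets in [6]. The lower bounds use expiry as in [5], row keys as in [12], and augmented indexing [16].

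The step we believe to be new is Lemma 2. It turns a database with few closed itemsets into one whose frequent itemsets are all short.

## 3 The Code and Its Implementation

The code predicts each entry of the database from earlier entries and records only the mistakes.

### 3.1 A high-level description

Let $\mathscr D\in\mathscr W$ and $\mathscr C=\mathscr C(\mathscr D)$. Given an order of the items, rename them $1,\dots,n$ in that order. The *generator* of $C\in\mathscr C$ is
$$G(C)=\{x\in C:\ x\notin cl(C\cap[x-1])\}.$$
The encoder first finds an order in which every generator has size at most
$$g=\lfloor\log M\cdot\log(2n+2)\rfloor .$$
Lemma 1 shows how.

It then handles the items one at a time. For item $x$, let
$$\mathscr P_x=\{C\cap[x-1]:C\in\mathscr C\}.$$
Each $P\in\mathscr P_x$ stands for the candidate rule "a transaction containing $P$ contains $x$", and starts with weight $1/M$. Fix a parameter $0<\eta\le1$. For $t=1,\dots,W$:

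- Call $P$ *active* if $P\subseteq T_t$. Predict that $x\in T_t$ if and only if the active weights sum to at least 1.
- If $x$ is present but was not predicted, there is a *miss*. Multiply the active weights by $1+\eta$.
- If $x$ is absent but was predicted, there is a *false alarm*. Set the active weights to zero.

The codeword consists of the order and the positions $(t,x)$ of all mistakes.

### 3.2 Some details of the implementation

**1. Decoding.** By (1), $\mathscr P_x$ is the family of FCIs of the database restricted to the items $[x-1]$. A decoder that has recovered the first $x-1$ columns can therefore compute $\mathscr P_x$. It then repeats the predictions for column $x$ and corrects them at the recorded positions.

**2. Time.** We have $\mathscr P_1=\{\emptyset\}$ and $|\mathscr P_x|\le M$. Every member of $\mathscr P_{x+1}$ is $P$ or $P\cup\{x\}$ for some $P\in\mathscr P_x$. So all these families, and $\mathscr C$ itself, can be computed in time polynomial in $n,W,M$.

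**3. Working space.** Take $\eta=1$. If $\mathscr C$ and all the weights are kept, encoding and decoding can proceed transaction by transaction. When the window slides, the new $\mathscr C$ is found in $n$ such passes. An update thus takes polynomial time and $\tilde O(nM)$ bits besides the old and new codewords.

If time is unrestricted, $\tilde O(n)$ extra bits suffice. Each $P=C\cap[x-1]$ equals $cl(G(C)\cap[x-1])\cap[x-1]$, so $\mathscr P_x$ can be enumerated through generators of at most $g$ items. The weight of $P$ depends only on the recorded mistakes and the earlier columns. Any entry can therefore be decoded by a recursion of depth $n$ with polylogarithmic space per level, and the next codeword can be found by exhaustive search.

## 4 Analysis of the Code

**Theorem 1** *With $\eta=1$, the code represents every database in $\mathscr W(n,W,\tau,M)$ by*
$$O\big(W\,\Phi(n,M,\sigma)\,\log^3M\,\log^3n\big)$$
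*bits. Encoding and decoding are deterministic and take time polynomial in $n,W,M$.*

The idea is as follows. Let $Z_t$ be the set of items missed in $T_t$. A valid rule is learned after a logarithmic number of misses. Hence a set that occurs in many of the $Z_t$ must lie inside the generator of its own closure. All such sets are covered by $M$ sets of size at most $g$, and this forces the $Z_t$ to be short on average. All proofs are in the Appendix.

To read the bound, let $s$ be a positive integer. Then
$$\Phi(n,n^s,\sigma)=n\,\sigma^{1/(s+1)}\qquad\text{for } n^{-s}\le\sigma\le1.\tag{2}$$
Indeed, the terms are nondecreasing up to $i=s+1$. For larger $i$, the ratio of term $i$ to term $s+1$ is greatest at $\sigma=n^{-s}$, where it is $n^{s/(i(i-1))-1/(s+1)}\le1$.

For $\tau=1$, the nonempty FCIs correspond to the maximal bicliques of the incidence graph of the database. Taking $W=n$ gives the following.

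**Corollary 1** *For a fixed integer $s\ge1$, the number of bipartite graphs on $n+n$ labelled vertices with $O(n^s)$ maximal bicliques is at most $2^{O(n^{2-1/(s+1)}\log^6n)}$.*

Every $K_{s+1,s+1}$-free bipartite graph qualifies, because each of its maximal bicliques is determined by a side of size at most $s$. Up to logarithmic factors in the exponent, the corollary thus extends the bipartite cases of the counting theorems of Kleitman and Winston [8] and Balogh and Samotij [1] to a class that includes dense graphs. The power of $n$ is optimal whenever the Kővári–Sós–Turán bound is, in particular for $s=1,2$.

## 5 Consequences for Stream Mining

### 5.1 Memory usage

**Theorem 2** *For all parameter values,*
$$\mathrm{Mem}_\varepsilon=\tilde O\Big(\frac{W\Phi}{1+\varepsilon^2\tau}\Big).$$
*Let $\gamma=\varepsilon+1/\tau$. There is an absolute constant $c$ such that, if $\sigma\le1/2$, $\gamma\le1/16$ and $\Phi\ge c\,n^{4\gamma}\log M$, then*
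$$\mathrm{Mem}_\varepsilon=\Omega\Big(n^{-4\gamma}\,\frac{W\Phi}{1+\varepsilon\tau}\Big).$$

In particular, suppose that $\sigma\le1/2$, $\tau\ge32\log n$ and $\Phi\ge2c\log M$. Then
$$\mathrm{Mem}_0=\tilde\Theta(W\Phi),\qquad \mathrm{Mem}_\varepsilon=\tilde\Theta(\Phi/\sigma)\quad\text{for }\varepsilon=\frac1{32\log n}.$$
So an exact miner does need memory linear in the window length, but only about $\Phi$ bits per transaction. A small tolerance saves a further factor of about $\tau$.

For example, let $M=n$ and $\sigma=1/n$. The approximate problem then takes $\tilde\Theta(n^{3/2})$ bits. Storing either a sample or the FCIs as bit vectors takes at least order $n^2$.

Between consecutive powers of $n$ we can also find the leading constant.

**Theorem 3** *Fix an integer $i\ge2$ and let $n\to\infty$. Suppose that $\sigma\le2^{-i}$, that $\tau/\log n\to\infty$, and that*
$$n^{i-1}<M\le\frac{\sigma^{1/i}\,n^i}{(\log n)^{2i+2}} .$$
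*Then both $\mathrm{Mem}_0$ and $\log|\mathscr W|$ equal $(1+o(1))\,nW\,h(\sigma^{1/i})$.*

For a small fixed $\sigma$, the memory is therefore a staircase in $\log M/\log n$. Under these hypotheses, allowing $n^{1.9}$ FCIs costs asymptotically no more than allowing $n^{1.1}$. Allowing $n^{2.1}$ raises the cost per entry from $h(\sigma^{1/2})$ to $h(\sigma^{1/3})$.

### 5.2 Growth as the support decreases

A window of high entropy cannot be compressed, so it must have many FCIs. In the next theorem the transactions may be dependent and need not have the same distribution.

**Theorem 4** *Let $0<p\le1/2$, and let $\mathscr D$ be a random database with Shannon entropy at least $nWh(p)$.*

1. *If an integer $i\ge1$ satisfies $\sigma\le p^i/16$, $\tau\ge32i^2\log n$ and $pn\ge48i^2\log^2n$, then*
$$\mathbb E|\mathscr C(\mathscr D)|\ \ge\ \frac{p^2}{512\,i^3}\Big(\frac{n}{3i\log^2n}\Big)^i .$$
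2. *Write $\sigma=p^u$. Let $n\to\infty$ and $u\to\infty$, with $u=n^{o(1)}$, $\tau\ge32u^2\log n$ and $pn\ge48u^2\log^2n$. Then the minimum of $\mathbb E|\mathscr C(\mathscr D)|$ over all such $\mathscr D$ is*
$$\sigma^{-(1+o(1))\alpha},\qquad\text{where }\ \alpha=\frac{\log n}{\log(1/p)} .$$
*Independent entries of density $p$ attain this exponent.*

The upper bound in part 2 counts all frequent itemsets. So at a given entropy, passing to closed itemsets does not lower the best possible exponent. The theorem applies to any table containing all FCIs of a window or batch, including the output of IncMine's batch miner. It accounts for the form of the law reported in [18]. Being asymptotic, it does not predict the value $\alpha\approx2.5$ measured there.

### 5.3 Storing the closed itemsets

By (1), a collection of FCIs is closed under intersection. Conversely, every nonempty intersection-closed family is the collection of FCIs of the database that repeats each member $\tau$ times.

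**Theorem 5** *Let $M\le2^n$ and $\lambda=\Phi(n,M,1/M)$. Up to factors polylogarithmic in $nM$, exactly $M\lambda$ bits are necessary and sufficient to specify an intersection-closed family of at most $M$ subsets of $[n]$.*

For $M=n$ this is the $M^{3/2}$ of lattice enumeration [7, 9]. For $M=n^s$, equation (2) gives $n^{1/(s+1)}$ bits per itemset, however long the itemsets are. Supports add $O(\log(W+1))$ bits each.

## 6 Conclusions

The number of frequent closed itemsets bounds the information in a database. Under the stated conditions, this one bound gives the memory of exact and approximate sliding-window mining, the least growth of the output with $1/\sigma$, and the cost of storing the output.

Some questions remain. Theorem 2 leaves a gap between $1/\varepsilon$ and $1/\varepsilon^2$, and its lower bound loses a small power of $n$ when $\varepsilon$ or $\tau$ is constant. Our miners re-encode their state on every arrival, so they are not practical as they stand. It would be valuable to support fast updates, and IncMine's smallest-superset queries, within the same space.

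## References

[1] J. Balogh, W. Samotij. The number of $K_{m,m}$-free graphs. Combinatorica 31 (2011).

[2] J.-F. Boulicaut, A. Bykowski, C. Rigotti. Free-sets: a condensed representation of Boolean data for the approximation of frequency queries. Data Min. Knowl. Discov. 7 (2003).

[3] J. Cheng, Y. Ke, W. Ng. Maintaining frequent closed itemsets over a sliding window. J. Intell. Inf. Syst. 31 (2008).

[4] Y. Chi, H. Wang, P.S. Yu, R.R. Muntz. Catch the moment: maintaining closed frequent itemsets over a data stream sliding window. Knowl. Inf. Syst. 10 (2006).

[5] M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. SIAM J. Comput. 31 (2002).

[6] F. Geerts, B. Goethals, J. Van den Bussche. Tight upper bounds on the number of candidate patterns. ACM Trans. Database Syst. 30 (2005).

[7] D.J. Kleitman, K.J. Winston. The asymptotic number of lattices. Ann. Discrete Math. 6 (1980).

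[8] D.J. Kleitman, K.J. Winston. On the number of graphs without 4-cycles. Discrete Math. 41 (1982).

[9] W. Klotz, L. Lucht. Endliche Verbände. J. Reine Angew. Math. 247 (1971).

[10] T. Kővári, V.T. Sós, P. Turán. On a problem of K. Zarankiewicz. Colloq. Math. 3 (1954).

[11] L. Lhote, F. Rioult, A. Soulet. Average number of frequent (closed) patterns in Bernoulli and Markovian databases. ICDM, 2005.

[12] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. PODS, 2016.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2 (1988).

[14] L.H. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. Bull. Amer. Math. Soc. 55 (1949).

[15] T. Martin, G. Francoeur, P. Valtchev. CICLAD: a fast and memory-efficient closed itemset miner for streams. KDD, 2020.

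[16] P.B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. J. Comput. Syst. Sci. 57 (1998).

[17] J.I. Munro, B. Sandlund, C. Sinnamon. Space-efficient data structures for lattices. SWAT, 2020.

[18] M. Quadrana, A. Bifet, R. Gavaldà. An efficient closed frequent itemset miner for the MOA stream mining system. Manuscript, November 2013.

[19] R. Seidel. Backwards analysis of randomized geometric algorithms. In New Trends in Discrete and Computational Geometry, Springer, 1993.

[20] H. Toivonen. Sampling large databases for association rules. VLDB, 1996.

[21] T. Uno, T. Asai, Y. Uchida, H. Arimura. An efficient algorithm for enumerating closed patterns in transaction databases. Discovery Science, 2004.

[22] J. Vreeken, M. van Leeuwen, A. Siebes. Krimp: mining itemsets that compress. Data Min. Knowl. Discov. 23 (2011).

[23] Y. Yamamoto, Y. Tabei, K. Iwanuma. Approximate-closed-itemset mining for streaming data under resource constraint. arXiv:1901.01710.

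[24] Formal concepts in random binary contexts: asymptotic enumeration, concentration, and higher-dimensional extensions. arXiv:2612.13217.

## Appendix: Proofs

We use Pinsker's inequality and the following standard facts.

- **Chernoff bounds.** Let $Y$ be a sum of independent 0/1 variables. If $\mathbb EY\le\mu$, then $\Pr[Y\ge\mu+\xi]\le e^{-\xi^2/(2\mu+2\xi)}$. Also $\Pr[Y\le(1-\delta)\mathbb EY]\le e^{-\delta^2\mathbb EY/2}$. If $Y$ is binomial, then $\Pr[Y\ge b]\le(e\,\mathbb EY/b)^b$ for integers $b\ge1$.
- **Loomis–Whitney [14].** If a finite set $A$ of $i$-tuples, $i\ge2$, has at most $f$ distinct images under deletion of any one coordinate, then $|A|\le f^{i/(i-1)}$.
- **Small subsets.** For $\beta\le1/2$, an $N$-element set has at most $2^{Nh(\beta)}$ subsets of size at most $\beta N$.

### A.1 Three lemmas and the proof of Theorem 1

**Lemma 1** *An order with $|G(C)|\le g$ for all $C\in\mathscr C$ exists and can be found in polynomial time.*

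*Proof.* For $C\in\mathscr C$ and $R\subseteq[n]$, let
$$E(C,R)=\{x\in C\cap R:\ x\notin cl((C\cap R)\setminus\{x\})\}.$$
If $A,A'\subseteq E(C,R)$ and $x\in A\setminus A'$, then $x\in cl(A)\setminus cl(A')$. So the subsets of $E(C,R)$ have distinct closures, all of them frequent. Hence $|E(C,R)|\le\log M$.

Fill the positions from last to first. Let $R$ be the set of the $r$ items not yet placed. Putting $x\in R$ in position $r$ puts it in $G(C)$ exactly when $x\in E(C,R)$.

Let $\ell(C)$ count the items of $G(C)$ placed so far, and let $\Psi=\sum_C2^{\ell(C)}$. A uniformly random $x\in R$ multiplies $\Psi$ by at most $1+(\log M)/r\le(1+1/r)^{\log M}$ on average. Choose the $x$ that minimizes the new $\Psi$. At the end $\Psi\le M(n+1)^{\log M}$, so every $|G(C)|$ is at most $\log M\cdot\log(2n+2)$. ∎

Run the code with this order. Let $Z_t\subseteq T_t$ be the set of items missed in transaction $t$, and put
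$$z_t=|Z_t|,\qquad \bar z=\frac1W\sum_tz_t,\qquad K=\max\Big\{\tau,\Big\lceil1+\frac{\log M}{\eta}\Big\rceil\Big\},\qquad\kappa=\frac KW .$$
Call a set *heavy* if it is contained in $Z_t$ for at least $K$ values of $t$, and *light* otherwise.

**Lemma 2** *There are at most $n+(1+\eta)W\bar z$ mistakes. Every heavy set $S$ is frequent and satisfies $S\subseteq G(cl(S))$.*

*Proof.* Fix an item $x$. The total weight starts at no more than 1. A miss adds less than $\eta$ to it, and a false alarm removes at least 1. So the number of false alarms is at most 1 plus $\eta$ times the number of misses. Summing over $x$ gives the first claim.

Suppose that $P\in\mathscr P_x$ and $x\in cl(P)$. Then $P$ is never active at a false alarm. Just before the $r$-th miss at which it is active, its weight is $(1+\eta)^{r-1}/M\ge2^{\eta(r-1)}/M$. This weight must be below 1, so $r<K$.

Now let $S$ be heavy. It is frequent because $Z_t\subseteq T_t$ and $K\ge\tau$. Let $C=cl(S)$, let $x\in S$, and let $P=C\cap[x-1]\in\mathscr P_x$. Whenever $S\subseteq Z_t$, the item $x$ is missed and $P\subseteq C\subseteq T_t$. So $P$ is active at $K$ or more misses of $x$. By the previous paragraph $x\notin cl(P)$, that is, $x\in G(C)$. ∎

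Consequently heavy sets have at most $g$ items, and at most $M\binom gj$ of them have size $j$.

**Lemma 3**

(a) $\bar z\le e\,g(g+1)\,\Phi(n,M,\kappa)$.

(b) *For every integer $i\ge1$ and real $k\ge\max\{2g,i\}$,*
$$\bar z\le k+\kappa^{1/i}\Big(n^i+\frac{4nMg^i}{k}\Big)^{1/i}.$$

*Proof.* If $\kappa>1$, both bounds exceed $n$. So assume $K\le W$, which makes the empty set heavy.

(a) Let $\nu_i$ be the number of inclusion-minimal light sets of size $i$, and consider their $i!\,\nu_i$ orderings. There are at most $n^i$ of these. Deleting a coordinate leaves an ordering of a heavy set of size $i-1$, and there are at most $Mg^{i-1}$ such orderings. By Loomis–Whitney for $i\ge2$, and trivially for $i=1$, we get $i!\,\nu_i\le(gm_i)^i$. Writing $\Phi'=\Phi(n,M,\kappa)$, this gives
$$\kappa\nu_i\le(g\Phi')^i/i! .$$

Let $k=g(g+1)\Phi'\ge g+1$, and suppose that $z_t\ge k$. A uniformly random $(g+1)$-subset of $Z_t$ is light, so it contains a minimal light set. It contains a given $N\subseteq Z_t$ with probability at most $((g+1)/z_t)^{|N|}$. Take a union bound over the minimal light sets $N\subseteq Z_t$ and multiply by $z_t$. Since each $N$ is nonempty,
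$$z_t\le z_t\sum_N\Big(\frac{g+1}{z_t}\Big)^{|N|}\le k\sum_N\Big(\frac{g+1}k\Big)^{|N|}.$$
Each light set lies in fewer than $K$ of the $Z_t$. Therefore
$$\frac1W\sum_{t:\,z_t\ge k}z_t\le k\sum_{i\ge1}\kappa\nu_i\Big(\frac{g+1}k\Big)^i\le k\sum_{i\ge1}\frac1{i!}=(e-1)k .$$
The other transactions contribute at most $k$ to $\bar z$.

(b) Write $(z)_i=z(z-1)\cdots(z-i+1)$. Let $a_t$ count the light $i$-subsets of $Z_t$. Let $b_{t,j}$ count the pairs $(S,x)$ such that $S$ is heavy, $|S|=j$, and $S\cup\{x\}$ is a light subset of $Z_t$. Then
$$\sum_ti!\,a_t\le Kn^i,\qquad\sum_tj!\,b_{t,j}\le KnM\,(g)_j .$$

Suppose that $z=z_t\ge k$, and order $Z_t$ uniformly at random. Either the first $i$ items form a light set, or the longest heavy prefix has a length $j$ with $i\le j\le g<z$. Hence
$$1=\frac{i!\,a_t}{(z)_i}+\sum_{j=i}^g\frac{j!\,b_{t,j}}{(z)_{j+1}} .$$
Multiplying by $(z)_i$ gives
$$(z-k)^i\le(z)_i\le i!\,a_t+\sum_{j=i}^g\frac{j!\,b_{t,j}}{(k-i)(k-i-1)\cdots(k-j)} .$$
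Since $k\ge2g$, for $i\le j\le g$ we have
$$\frac{(g)_j}{(k-i)\cdots(k-j)}=\frac{(g)_i}{k-j}\prod_{l=i}^{j-1}\frac{g-l}{k-l}\le\frac{2g^i}{k}\,2^{-(j-i)} .$$
Summing over $t$ and $j$,
$$\frac1W\sum_t\max\{z_t-k,0\}^i\le\kappa\Big(n^i+\frac{4nMg^i}k\Big).$$
Jensen's inequality finishes the proof. ∎

*Proof of Theorem 1.* With $\eta=1$ we have $\kappa\le(2+\log M)\sigma$, so $\Phi(n,M,\kappa)\le(2+\log M)\Phi$. By Lemmas 2 and 3(a), there are $O(n+W\Phi\log^3M\log^2n)$ mistakes.

List them transaction by transaction. This takes $O(\log n)$ bits per mistake and $O(1)$ bits per transaction. The order takes $O(n\log n)$ bits. Since $W\Phi\ge\max\{W,n\}$, the length is as claimed. Decoding and running time were covered in Section 3.2 and Lemma 1. ∎

We record one more consequence of decodability. If, for some $\eta$, the code makes at most $\beta nW$ mistakes on every database in $\mathscr W$, then
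$$\log|\mathscr W|\le n\log n+nW\,h(\min\{\beta,1/2\}).\tag{3}$$

### A.2 Proof of Theorem 2

**Upper bound.** Keeping the codeword of the current window gives an exact miner with $\tilde O(W\Phi)$ bits. This suffices if $\varepsilon^2\tau\le c_1\ln(nMW)$, where $c_1$ is a large constant.

Otherwise, sample each transaction independently with probability $\rho=c_1\ln(nMW)/(\varepsilon^2\tau)$. Put
$$W'=\lceil2\rho W\rceil,\qquad\tau'=\lceil(1-\varepsilon/2)\rho\tau\rceil .$$
For a given window, let $\mathscr C^*$ be its family of closed itemsets of support at least $(1-\varepsilon)\tau$. Call the window *good* if:

1. its sample has at most $W'$ transactions;
2. each $C\in\mathscr C^*$ has sample support within a factor $1\pm\varepsilon/2$ of $\rho\, supp(C)$;
3. whenever $C\in\mathscr C^*$ and $supp(C\cup\{x\})<(1-\varepsilon)\tau$, the sample support of $C\cup\{x\}$ is below $\tau'$.

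These are $O(nM)$ conditions, each failing with probability $e^{-\Omega(\varepsilon^2\rho\tau)}$. For large $c_1$, any $2W$ given windows are all good with probability at least $2/3$.

The miner reports the closed itemsets of the sample that have sample support at least $\tau'$. It sets $s_C$ to the sample support divided by $\rho$. We check that this is $\varepsilon$-correct for a good window.

Suppose that $supp(X)<(1-\varepsilon)\tau$. Take a minimal subset $N\subseteq X$ with this property, an item $x\in N$, and $C=cl(N\setminus\{x\})\in\mathscr C^*$. The sets $N$ and $C\cup\{x\}$ occur in the same transactions. By condition 3, $X$ is not reported.

Every reported set is an intersection of transactions of the window, so it is closed there. It therefore belongs to $\mathscr C^*$, and condition 2 bounds the error of $s_C$. Finally, let $X$ be frequent. Condition 2 for $cl(X)$ shows that the closure $C$ of $X$ in the sample is reported, with $s_C\ge(1-\varepsilon/2)supp(X)$.

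The miner stores the arrival times modulo $W$, and the codeword of the sample padded with empty transactions to length $W'$. Padding adds at most one FCI, and $\tau'/W'\le\sigma$. By Theorem 1 the state has $\tilde O(W'\Phi)=\tilde O(W\Phi/(\varepsilon^2\tau))$ bits.

If the stored sample ever has more than $W'$ transactions, or more than $M$ closed itemsets of support at least $\tau'$, the miner empties it. The stored sample is always part of the true sample. By (1), it is therefore never emptied at a good window. If the windows ending at times $t-W+1,\dots,t+W$ are good, the two samples agree at times $t,\dots,t+W$, and those reports are correct.

**Lower bound.** Choose $i$ with $\Phi=\sigma^{1/i}m_i$. For large $c$ we have $m_i\ge\Phi\ge8$, which also gives $i-1\le\log M$. Set
$$m=2\lfloor m_i/4\rfloor,\quad a=\lfloor\varepsilon\tau\rfloor+1,\quad R=\Big\lfloor\frac W{2a}\Big\rfloor,\quad b=\Big\lceil\frac1{4\gamma}\Big\rceil,\quad q=\frac{\sigma^{1/i}n^{-4\gamma}}{32}.$$
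Then $m_i/4\le m\le m_i/2$ and $\gamma\tau/2\le a\le\gamma\tau$. It follows that
$$\frac1{4\sigma\gamma}\le R\le\frac1{\sigma\gamma},\qquad b\ge4,\qquad ab\le\frac{5\tau}{16}<(1-\varepsilon)\tau .$$

Draw rows $V_1,\dots,V_R\subseteq[m]$, including each item independently with probability $q$. Call half of the items *left* and the others *right*. Feed the miner $a$ copies of $V_1$, then $a$ copies of $V_2$, and so on. Let $\Sigma$ be its state afterwards.

Fix a row $r$ and a right item $x$, and let $B$ indicate whether $x\in V_r$. Consider two events, jointly independent of $B$.

- No $i$-set lies in $b$ or more of the rows other than $V_r$. This fails with probability at most $n^i(eRq^i/b)^b\le(e/8)^b<1/50$.
- $V_r$ has at least $i-1$ left items. Their expected number is $qm/2\ge c\log M/256$, so for large $c$ this also fails with probability below $1/50$.

We guess $B$ from $\Sigma$, the miner's random string, the left parts of all rows, and the rows after $r$. Let $X$ consist of $x$ and the first $i-1$ left items of $V_r$. Let $v$ be the number of rows after $r$ that contain $X$. Continue the stream with $\tau-(v+1)a$ copies of $X$, followed by empty transactions until time $W+(r-1)a$. Guess $\hat B=1$ if the final report lists a superset of $X$. Guess $\hat B=0$ otherwise, or if the continuation is undefined.

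Suppose that both events hold. Then $v+1\le b$ and $Ra+\tau\le W$, so the continuation is defined.

The stream is also admissible. In every window, each itemset other than $X$ with at least $i$ items has support at most $ab<(1-\varepsilon)\tau$. The remaining subsets of $[m]$ number 2 if $i=1$, and at most $m^{i-1}+2\le M/2+2\le M$ if $i\ge2$.

At the final time, exactly the rows before $r$ have expired. So $supp(X)=\tau$ if $B=1$, and $supp(X)=\tau-a<(1-\varepsilon)\tau$ if $B=0$. A correct report thus gives $\hat B=B$.

Conditioned on either value of $B$, the guess is therefore right with probability at least $\frac23\cdot\frac{24}{25}=0.64$. Hence $\Pr[\hat B=1\mid B=1]-\Pr[\hat B=1]\ge(1-q)/4$. Pinsker's inequality gives
$$I(B;\hat B)\ge2q\Big(\frac{1-q}4\Big)^2\ge\frac q{10}.$$

List the $Rm/2$ right-hand bits as $B_1,B_2,\dots$ in order of decreasing row. Let $U$ consist of the left parts and the random string. Each $B_j$ is independent of $(U,B_{<j})$, and its guess is a function of $(\Sigma,U,B_{<j})$. By the chain rule,
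$$H(\Sigma)\ge\sum_jI(B_j;\Sigma\mid U,B_{<j})=\sum_jI(B_j;\Sigma,U,B_{<j})\ge\frac{Rmq}{20}=\Omega\Big(\frac{n^{-4\gamma}\Phi}{\sigma\gamma}\Big).$$
Since $\sigma\gamma=(1+\varepsilon\tau)/W$, this is the claim. ∎

### A.3 Proof of Theorem 3

Let $p=\sigma^{1/i}\le1/2$. The range of $M$ implies $pn\ge(\log n)^{2i+2}$ and $g=O(\log^2n)$. A miner can store the index of its window in $\mathscr W$, so $\mathrm{Mem}_0\le\lceil\log|\mathscr W|\rceil$. It suffices to bound $\log|\mathscr W|$ from above and $\mathrm{Mem}_0$ from below.

**Upper bound.** Take $\eta=\sqrt{(\log n)/\tau}=o(1)$. Then $K=\tau$ for large $n$. Apply Lemma 3(b) with $k=pn/\log n$. Since $4nMg^i/k=O(n^i/\log n)$, it gives $\bar z\le(1+o(1))pn$.

We have $pW\ge\tau\to\infty$, so by Lemma 2 there are at most $(1+o(1))pnW$ mistakes. Also $n\log n=o(nWh(p))$, because $Wh(p)\ge\tau$. Now (3) and the concavity of $h$ give $\log|\mathscr W|\le(1+o(1))nWh(p)$.

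**Lower bound.** Since $W=\tau/p^i\le\tau n^i$, we have $\log(nW)=o(\tau)$. Choose $\delta\to0$ with $\delta^2\tau/\log(nW)\to\infty$. Draw $2W$ transactions with independent entries of density $q=(1-\delta)p$.

In any window, an $i$-set has expected support at most $(1-\delta)\tau$. From time $W$ on, an item has expected support $qW\ge2(1-\delta)\tau$. By the Chernoff and union bounds, the following all hold with probability $1-o(1)$.

- No $i$-set is ever frequent. Each window then has at most $n^{i-1}+1\le M$ frequent itemsets, so the stream is admissible.
- Every item is frequent at all times $W,\dots,2W$.
- The first $W$ transactions contain at least $(1-\delta)qnW$ items in total.

Correct reports at times $W,\dots,2W$ reveal the support of each item $x$, as the largest support of a listed set containing it. At time $W+t$ this support changes by $\mathbf 1[x\in T_{W+t}]-\mathbf 1[x\in T_t]$. So the first half of the stream can be recovered from the state at time $W$, the second half, and the random string.

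Fix the second half and the random string so that, with probability at least $1/2$, the first half is recovered and has the third property. Each first half with that property has probability at most $2^{-(1-\delta)nWh(q)}$, and each state recovers only one. Therefore
$$\mathrm{Mem}_0\ge(1-\delta)nWh(q)-1\ge(1-\delta)^2nWh(p)-1 .\qquad∎$$

### A.4 Proof of Theorem 4

**Part 1.** Set
$$\eta=\frac1{8i},\qquad g_0=3i\log^2n,\qquad M=\Big\lfloor\frac{\eta p}4\Big(\frac n{g_0}\Big)^i\Big\rfloor .$$
It suffices to show that $\mathbb E|\mathscr C(\mathscr D)|\ge4\eta^2p(M+1)$. If $M<2$, this holds because $\mathscr C(\mathscr D)$ is never empty. So assume $M\ge2$.

Since $M\le n^i$, we have $g\le g_0$ and $K=\tau$. Take $k=\eta pn$. Then $k\ge2g_0\ge\max\{2g,i\}$ and $4nMg^i/k\le n^i$. For every database in $\mathscr W$, Lemma 3(b) gives
$$\bar z\le\eta pn+(2\sigma)^{1/i}n\le(\eta+8^{-1/i})pn\le(1-6\eta)pn .$$
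The last step uses $8^{-y}\le1-7y/8$ on $[0,1]$. Since $\eta pW\ge\eta\tau\ge1$, Lemma 2 bounds the number of mistakes by $(1-4\eta)pnW$.

On the interval $[(1-4\eta)p,(1-2\eta)p]$ we have $h'\ge\log\frac{1+2\eta}{1-2\eta}\ge4\eta$. So $h((1-4\eta)p)\le h(p)-8\eta^2p$, and (3) yields
$$\log|\mathscr W|\le n\log n+nW\big(h(p)-8\eta^2p\big).$$

Conditioning on whether $\mathscr D\in\mathscr W$ gives
$$nWh(p)\le H(\mathscr D)\le1+\log|\mathscr W|+nW\Pr[\mathscr D\notin\mathscr W].$$
Hence
$$\Pr[\mathscr D\notin\mathscr W]\ge8\eta^2p-\frac{2\log n}W\ge4\eta^2p,$$
because $4\eta^2pW\ge\tau/(16i^2)\ge2\log n$. A database outside $\mathscr W$ has at least $M+1$ FCIs, which proves part 1.

**Part 2.** Note that $\sigma^{-\alpha}=n^u$ and $p\ge1/n$. Part 1 with $i=\lfloor u\rfloor-4$ gives the lower bound $n^{(1-o(1))u}$.

Independent entries of density $p$ have entropy exactly $nWh(p)$. In that model, a set of size $j\ge u+3$ is frequent with probability at most
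$$(ep^{j-u})^\tau\le2^{-(j-u-2)\tau}\le n^{-2(j-u-2)} .$$
There are at most $n^j$ sets of size $j$, so these sizes contribute $O(n^{u+2})$ to the expectation in total. Smaller sets number at most $n^{u+3}+1$. ∎

### A.5 Proof of Theorem 5

For the upper bound, list the members of a nonempty family as $M$ transactions, repeating one if needed. With $\tau=1$, the FCIs of this database are the members of the family. Theorem 1 encodes it in $O(M\lambda\log^3M\log^3n)$ bits.

For the lower bound, suppose first that $\lambda\le64\log M$. Let $d=\lfloor\log M\rfloor\le n$. Take all subsets of $[d]$ of size below $\lceil d/2\rceil$, together with any collection of subsets of size $\lceil d/2\rceil$. Each such family is intersection-closed and has at most $M$ members. Specifying one requires
$$\binom d{\lceil d/2\rceil}=\Omega(M/\log M)=\Omega(M\lambda/\log^2M)$$
bits.

Now suppose that $\lambda>64\log M$, and choose $i$ with $\lambda=m_iM^{-1/i}$. If $i=1$, then $M\lambda=n$, and there are $2^n$ families with one member.

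If $i\ge2$, then $\lambda\le M^{1/(i(i-1))}\le M^{1/i}$, so $i\le\log M$. Let $Q$ be a power of two with $M^{1/i}\le Q<2M^{1/i}$, and let $k=\lfloor\lambda/8\rfloor$. Then $2i\le k\le Q$ and $kQ\le m_i/4\le n$.

We use the standard Reed–Solomon design. Fix $A\subseteq\mathbb F_Q$ of size $k$, and identify $A\times\mathbb F_Q$ with a set of items. Fix $\lfloor M/2\rfloor$ distinct polynomials of degree below $i$. Their graphs over $A$ pairwise share fewer than $i$ points.

From each graph choose a subset with at least $i$ points, which can be done in at least $2^{k-1}$ ways. Add all subsets of $A\times\mathbb F_Q$ with fewer than $i$ points. There are at most $(kQ)^{i-1}+1\le M/4+1$ of these.

The resulting family is intersection-closed and has at most $M$ members. Different choices give different families, because $i$ points determine the polynomial. Hence at least $(k-1)\lfloor M/2\rfloor=\Omega(M\lambda)$ bits are necessary. ∎
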